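# The price of tilting in high-dimensional variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tilted correlation screening (TCS) algorithm of Cho and Fryzlewicz finds the variable that best fits the current residual, and may then select any sufficiently correlated neighbour of it instead. Such a step need not reduce the residual at all. We ask how long these substitutions can delay the recovery of a sparse model. With $s$ relevant variables, correlation threshold $\pi$ and bounded sparse eigenvalues, the worst-case number of iterations is of exact order $s/\pi^2$. The upper bound holds for every rule for choosing the neighbour, and yields screening consistency of TCS. The lower bound is attained by TCS itself, on nearly orthonormal designs where marginal screening and forward regression make no errors. For $s=n^\delta$ and $\pi\asymp n^{-\gamma}$, the boundary for screening consistency is $\delta+2\gamma=1$. With the threshold chosen by false discovery rate control, TCS can fail even when $s=O(\log n)$. We also show that omitting the rescaling of the projected columns raises the worst case over all rules by a factor of exact order $\log^2 s$.

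**Keywords:** variable selection, tilted correlation, forward regression, sure screening, greedy algorithms

## 1 Introduction

We study the recovery of the support $S=\{j:\beta_j\neq0\}$ in the linear model

$$
y=X\beta+\epsilon, \tag{1}
$$

where $X=(X_1,\dots,X_p)$ is an $n\times p$ design matrix and $s=|S|$ is small relative to $n$.

Forward methods build an estimate of $S$ one variable at a time. Wang (2009) proved that forward regression (FR) has the sure screening property of Fan and Lv (2008): its path contains $S$ before it grows too long. Zhang (2011) showed that orthogonal matching pursuit needs only $O(s)$ steps when the sparse eigenvalues of the design are bounded. Cohen, Dahmen and DeVore (2017) proved the same for weak greedy rules, which accept any variable whose correlation with the residual is a fixed fraction of the best available. These analyses all start from a guaranteed decrease of the residual at each step.

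The tilted correlation screening (TCS) algorithm of Cho and Fryzlewicz (2012) gives up that guarantee. It first finds the variable that FR would select, which we call the *leader*. It then examines every variable whose correlation with the leader exceeds a threshold $\pi$, and selects the candidate with the largest tilted correlation. The winner may be orthogonal to the residual. This is deliberate, since relevant variables can have zero marginal correlation with the response. Cho and Fryzlewicz proved separation properties for tilted correlations on the original design, but left the consistency of the iteration open. We know of no later guarantee for it.

In this paper, we ask how many iterations can be lost by overruling the leader. The answer is of order $s/\pi^2$. For the upper bound, we show that a step which does little for the present fit must improve the best fit available one step later. For the lower bound, we construct designs on which TCS rejects a relevant leader of order $\pi^{-2}$ times before accepting it. These designs satisfy all the assumptions of Cho and Fryzlewicz, so those assumptions do not imply consistency of the algorithm.

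Section 2 defines the class of paths we study and states the bounds. Section 3 applies them to final model selection and the choice of threshold, and compares them with earlier work. Section 4 concludes. All proofs are in the Appendix.

## 2 Selection by proxy: motivation, definition and properties

### 2.1 Notation and model description

The design is deterministic, its columns have unit norm, and $s\ge1$. Unless stated otherwise, $\epsilon\sim N_n(0,\sigma^2I/n)$ with $\sigma>0$ fixed. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\beta_{\min}=\min_{j\in S}|\beta_j|$. The letter $\pi$ always denotes a threshold in $(0,1]$, which may depend on $n$.

For an index set $A$, let $X_A$ be the corresponding submatrix, $\Pi_A$ the projection onto its column space, and $R(A)=\|(I-\Pi_A)y\|^2$. Define

$$
\tau_m=\min_{|D|\le m}\lambda_{\min}(X_{D\cup S}^TX_{D\cup S}),\qquad
\tau^*=\lambda_{\max}(X_S^TX_S),\qquad
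\nu_m=\max_{|D|\le m+1}\|\Pi_{D\cup S}\,\epsilon\|.
$$

Note that $\tau_m\le1\le\tau^*\le s$.

A *path* is a sequence $A_0=\emptyset$, $A_{t+1}=A_t\cup\{j_t\}$ with $j_t\notin A_t$. At time $t$, the residual and the rescaled columns are

$$
z_t=(I-\Pi_{A_t})y,\qquad Z_j=\frac{(I-\Pi_{A_t})X_j}{\|(I-\Pi_{A_t})X_j\|}.
$$

Columns in the span of $X_{A_t}$ are discarded, and the path stops if none remain. The leader $k_t$ is a maximiser of $|Z_j^Tz_t|$, and $g_t$ is the maximum. FR is the path with $j_t=k_t$.

### 2.2 Proxy paths: motivation and definition

Given a threshold $\pi_t$, the neighbours of $j$ at time $t$ form the set $C_j=\{l\notin A_t\cup\{j\}:|Z_j^TZ_l|>\pi_t\}$. Let $\Pi_j$ project onto the span of $Z_l$, $l\in C_j$. Put $Z_j^*=(I-\Pi_j)Z_j$ and $\alpha_j=Z_j^{*T}z_t/\|Z_j^*\|$. The tilted correlation is

$$
c_j^*=\frac{\alpha_j}{\|Z_j^*\|}\quad\text{(rescaling 1)},\qquad
c_j^*=\frac{\alpha_j\|z_t\|}{\|(I-\Pi_j)z_t\|}\quad\text{(rescaling 2)}. \tag{2}
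$$

TCS takes $j_t$ to maximise $|c_j^*|$ over $C_{k_t}\cup\{k_t\}$.

A noiseless version of an example of Fan and Lv (2008) shows why the usual greedy analysis does not apply. Let $p=4$, and let $X_1,X_2,X_3$ have correlation $1/2$ with each other and $1/\sqrt2$ with $X_4$. Take $y=X_1+X_2+X_3-(3/\sqrt2)X_4$ and a threshold below $1/2$. Rescaling 1 gives $c_j^*=\beta_j$, so TCS selects $X_4$. Since $X_4^Ty=0$, the residual does not change.

What TCS does guarantee is correlation with the leader. Write $\rho_t=Z_{j_t}^TZ_{k_t}$. We call a path a **$\pi$-proxy path** if $|\rho_t|\ge\pi$ at every step. TCS produces such a path whenever its thresholds are at least $\pi$. This holds for either rescaling, for data-dependent thresholds, and under any convention for zero denominators in (2).

### 2.3 Properties of proxy paths

We measure progress by adding the present residual sum of squares to the best one attainable in one more step:

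$$
\Psi(A)=R(A)+\min_{1\le j\le p}R(A\cup\{j\}).
$$

Give step $t$ the weight

$$
w_t=\max\left\{\frac{\rho_t^2}{2-\rho_t^2},\ \frac{(Z_{j_t}^Tz_t)^2}{g_t^2}\right\},
$$

with $w_t=1$ if $g_t=0$. An FR step has weight one, and each step of a $\pi$-proxy path has weight at least $\pi^2/2$. The weights can be computed from the data.

**Lemma 1.** *For every design, response and path,*

$$
\Psi(A_t)-\Psi(A_{t+1})\ge w_tg_t^2 .
$$

We now consider three ways of generating the path.

#### 2.3.1 Scenario 1: an arbitrary choice of neighbour

The first result is deterministic.

**Theorem 1.** *Let $\epsilon$ be any vector and suppose that $\tau_m>0$. Consider a path with*

$$
\sum_{t<m}w_t\ \ge\ \frac{8s}{\tau_m}\log_2\frac{32\tau^*}{\tau_m}. \tag{3}
$$

*Then the least squares estimate $\hat\beta$ supported on $A_m$ satisfies*

$$
\|X(\hat\beta-\beta)\|\le3\nu_m,\qquad \|\hat\beta-\beta\|\le3\nu_m/\sqrt{\tau_m}. \tag{4}
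$$

*In particular, $S\subseteq A_m$ if $\beta_{\min}>3\nu_m/\sqrt{\tau_m}$. Condition (3) holds for every $\pi$-proxy path once*

$$
m\ \ge\ \frac{16s}{\tau_m\pi^2}\log_2\frac{32\tau^*}{\tau_m}.
$$

With bounded sparse eigenvalues, $O(s/\pi^2)$ steps therefore suffice. If only the lower eigenvalue is controlled, the bound $\tau^*\le s$ costs one logarithm. Nothing is assumed about the sizes of the sets $C_j$ or the accuracy of the tilted correlations.

#### 2.3.2 Scenario 2: the neighbour with the largest tilted correlation

Theorem 1 allows the neighbour to be chosen as badly as possible, so one might expect TCS to do much better. In the worst case it does not. Below, the labels (A1)–(A6) and Conditions 1–3 refer to Cho and Fryzlewicz (2012), and are recalled in Appendix B.

Their data-driven threshold is defined as follows. Each pair of columns receives a p-value by comparison with the sample correlations of $p$ simulated independent Gaussian vectors. The procedure of Benjamini and Hochberg (1995) is applied, and the smallest absolute correlation among the rejected pairs becomes the threshold. We call this the false discovery rate (FDR) threshold.

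**Theorem 2.** *Fix $\eta\in(0,1/2)$ and $\sigma>0$. There are constants $c,K>0$ with the following property. Let $s_n\ge K$ and $K\sqrt{\log n/n}\le\pi\le c$. For all large $n$, there is a model (1) with $p<n$, $|S|\le s_n$, $\|X^TX-I\|\le\eta$ and non-zero coefficients in $[1/3,2]$, such that the following hold.*

*(a) At threshold $\pi$, the original design has $|C_j|\le K$ for all $j$, and (A5), (A6) and Conditions 1–3 hold. Also $\|(X_S^TX_S)^{-1}X_S^TX_j\|_1\le\eta$ for all $j\notin S$.*

*(b) With probability tending to one, the $|S|$ largest values of $|X_j^Ty|$ belong to $S$, and FR selects exactly $S$ in its first $|S|$ steps.*

*(c) With probability tending to one, TCS with either rescaling and any thresholds $\pi_t\in[0,\pi]$ satisfies*

$$
|S\setminus A_t|\ge|S|/4\qquad\text{for all }t\le\min\{cs_n/\pi^2,\ n/2\},
$$

*and no set on its path equals $S$.*

*(d) The conclusion of (c) also holds for TCS with the FDR threshold.*

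The last bound in (a) is the exact recovery condition of Tropp (2004). It implies the irrepresentable condition for the Lasso (Zhao and Yu, 2006). These models are thus easy for the standard methods.

The construction works as follows. Once a first relevant variable has entered, a second one becomes the leader. Conditioning on its neighbours creates an association with other relevant variables, which cancels its own contribution. Its tilted correlation is then pure noise. It also has of order $\pi^{-2}$ irrelevant neighbours with tilted correlations of order $\pi$. Selecting one of them moves it from $C_{k_t}$ to $A_t$ without changing $A_t\cup C_{k_t}$, so the cancellation persists until all of them have been selected.

#### 2.3.3 Scenario 3: leaders chosen without rescaling

Suppose instead that the leader maximises $|X_j^Tz_t|$, as in orthogonal matching pursuit. If $|Z_{j_t}^TZ_{k_t}|\ge\pi$ for this leader at every step, we speak of an *unscaled $\pi$-proxy path*. When the leader is always accepted, both definitions lead to $O(s)$ steps under bounded sparse eigenvalues. When it may be overruled, their worst cases differ.

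**Theorem 3.** *Let $\epsilon=0$.*

*(a) For each $\tau\in(0,1)$ there is a constant $C$ with the following property. If $m\ge Cs\log^2(2s)/\pi^2$, and the eigenvalues of $X_D^TX_D$ lie in $[\tau,1/\tau]$ whenever $|D|\le m+s$, then every unscaled $\pi$-proxy path has $S\subseteq A_m$.*

*(b) For each $\eta\in(0,1)$ there is $c>0$ with the following property. For $s\ge1/c$ and $\pi\le c$, there is a model with $n=p$, $|S|=s$ and $\|X^TX-I\|\le\eta$ in which some unscaled $\pi$-proxy path selects no relevant variable in its first $cs\log^2s/\pi^2$ steps.*

Thus the column rescaling built into TCS is needed for Theorem 1. Part (b) concerns an unfavourable choice of neighbours, and we do not claim that tilted correlation makes this choice.

## 3 Application to the TCS algorithm

### 3.1 Final model selection

Cho and Fryzlewicz run TCS for $m=\lfloor n/2\rfloor$ steps. They then choose the set on the path which minimises the extended Bayesian information criterion (Chen and Chen, 2008),

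$$
\mathrm{BIC}(A)=\log\{R(A)/n\}+|A|(\log n+2\log p)/n.
$$

For a constant $\tau\in(0,1]$, put

$$
m_0=\min\left\{p,\ \left\lceil\frac{16s}{\tau\pi^2}\log_2\frac{32\tau^*}{\tau}\right\rceil\right\}.
$$

We make two assumptions.

- **(B1)** $\tau_{m_0}\ge\tau$.
- **(B2)** $m_0\log(np)/n=o(\min\{1,\beta_{\min}^2\})$.

The first excludes near collinearity in models of the size that the algorithm may visit. The second requires the signal to exceed the noise which such models can fit.

**Theorem 4.** *Assume (B1) and (B2). With probability tending to one, the following hold for every $\pi$-proxy path of length $m\in[m_0,n/2]$, and in particular for TCS with thresholds at least $\pi$.*

*(a) $S\subseteq A_{m_0}$.*

*(b) The set on the path which minimises BIC contains $S$.*

*(c) Let $\hat\beta$ be the least squares estimate on $A_{m_0}$. If the sequence $\lambda_n\le\beta_{\min}/2$ satisfies $\sqrt{m_0\log(np)/n}=o(\lambda_n)$, then $\{j:|\hat\beta_j|>\lambda_n\}=S$.*

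By Theorem 2(c), exact selection requires some deletion step such as that in (c), because no stopping rule can return $S$ when $S$ is not on the path.

For nearly orthonormal designs with $\beta_{\min}\ge1/3$ and $s$ above a constant, Theorems 2 and 4 match whenever $s\log n=o(n\pi^2)$. In this range, the worst-case number of TCS iterations needed to cover $S$ is of exact order $s/\pi^2$. (For $\pi$ bounded away from zero, the lower bound is trivial.)

### 3.2 Choice of threshold

The theory of Cho and Fryzlewicz uses $\pi=C_1n^{-\gamma}$ and $s=O(n^\delta)$ with $\delta<\gamma<1/2$. This range splits into two regions.

**Corollary 1.** *Fix $0<\delta<\gamma<1/2$ and $\tau\in(0,1)$. Consider sequences of models with $s\le n^\delta$, $\log p=O(\log n)$, $\beta_{\min}\ge1/3$ and $\tau_{\lfloor n/\log^2n\rfloor}\ge\tau$. Run TCS with threshold $C_1n^{-\gamma}$ for up to $\lfloor n/2\rfloor$ steps.*

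- *If $\delta+2\gamma<1$, then for every such sequence the model chosen by BIC contains $S$ with probability tending to one.*
- *If $\delta+2\gamma>1$, there is such a sequence, also satisfying (A1)–(A6) and Conditions 1–3, for which the entire path misses at least a quarter of $S$ with probability tending to one.*

The first claim follows from Theorem 4, since $m_0=O(n^{\delta+2\gamma}\log n)$. The second is Theorem 2 with $s_n=n^\delta$ and $\eta\le1-\tau$. Taking instead $\pi=K\sqrt{\log n/n}$ and $s_n=K^2\log n/(2c)$ in Theorem 2 gives the following.

**Corollary 2.** *There are arbitrarily nearly orthonormal designs with $s=O(\log n)$ and non-zero coefficients in $[1/3,2]$ on which, with probability tending to one, FR recovers $S$ in $s$ steps, while TCS with the FDR threshold misses at least a quarter of $S$ after $\lfloor n/2\rfloor$ steps.*

The bounds also suggest a remedy. TCS uses one threshold both to choose the conditioning sets and to decide which variables may replace the leader. Only the second use enters Theorem 1. One may therefore keep the FDR threshold for conditioning, and admit a candidate only if its absolute correlation with the leader is at least a constant $\pi'$. Theorem 4 then applies with $\pi=\pi'$, giving $O(s)$ steps under bounded sparse eigenvalues. Accepting the leader at every second step gives the same order, directly from (3).

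### 3.3 Relation to existing literature

The closest upper bounds are those of Zhang (2011) and Cohen, Dahmen and DeVore (2017). Zhang's iteration count has the form $s\tau^{-1}\log(\tau^*/\tau)$, as does (3), and both papers divide the approximation into stages at different scales. Their selection rules satisfy

$$
|X_{j_t}^Tz_t|\ge\theta\max_j|X_j^Tz_t|
$$

for a fixed $\theta>0$. Such a step has $w_t\ge\theta^2\tau_m$, so Theorem 1 includes their $O(s)$ recovery guarantees for least squares, with different constants. It also covers rules such as TCS, for which no positive $\theta$ exists. Lemma 1 is what makes this extension possible. Inequality (7) in our proof is standard; see Das and Kempe (2011). Following a greedy path by an information criterion and a deletion step is also established practice; see Ing and Lai (2011).

Other methods use correlation neighbourhoods. He et al. (2019) prove screening consistency for partial correlations computed within blocks of a thresholded correlation matrix. Sanyal and Prempeh (2026) select within neighbourhoods of leading variables, and prove sure screening for a one-step version under conditions that include retention of the relevant variables by the local selector. Both results concern a single pass. Theorem 1 concerns the whole iteration and makes no assumption on the local selector.

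The cancellation in Theorem 2 is a form of collider bias, and is the kind of coincidence excluded by partial faithfulness (Bühlmann, Kalisch and Maathuis, 2010). Our construction makes it persist for order $\pi^{-2}$ steps while hiding it from conditions imposed on the original design. Theorem 3 uses the classical logarithmic bound for triangular truncation and the Hilbert matrix example showing its sharpness (Kwapień and Pełczyński, 1970). The same mechanism underlies the Rademacher–Menshov theorem.

## 4 Conclusions

We have determined the worst-case cost of replacing the best-fitting variable by a correlated neighbour.

- Under bounded sparse eigenvalues, every such rule reaches the noise level within $O(s/\pi^2)$ steps. This gives screening consistency of TCS, and exact selection after one deletion step.
- TCS attains this order on designs that are easy for marginal screening and FR. The boundary for screening consistency is $\delta+2\gamma=1$, and the FDR threshold can fail at logarithmic sparsity.
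- Without rescaling of the projected columns, the worst case over all rules is of order $s\log^2s/\pi^2$.

The lower bounds use specially constructed fixed designs, so they do not conflict with the good performance of TCS in the simulations of Cho and Fryzlewicz. We have not treated the boundary case in Corollary 1, nor shown that the signal strength required in (B2) is optimal.

## Appendix A: Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

Drop the time index and write $R=R(A_t)$ and $a=Z_j^Tz$. Then $\Psi(A_t)=2R-g^2$ and $R(A_{t+1})=R-a^2$.

If $|\rho|=1$, then $a^2=g^2$ and $w=1$. The claim follows from $\Psi(A_{t+1})\le2R-2g^2$.

Otherwise, put $a'=(Z_j-\rho Z_k)^Tz/\sqrt{1-\rho^2}$. Adding $k$ first and $j$ second shows that $R(A_t\cup\{j,k\})=R-g^2-a'^2$. The leader is still available after $j$ has been selected, so

$$
\Psi(A_t)-\Psi(A_{t+1})\ge a^2+a'^2 .
$$

This is at least $a^2$. Moreover $\rho Z_k^Tz=a-\sqrt{1-\rho^2}\,a'$, so the Cauchy–Schwarz inequality gives $\rho^2g^2\le(2-\rho^2)(a^2+a'^2)$. ∎

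### A.2 Proof of Theorem 1

Write $\tau=\tau_m$, $\nu=\nu_m$ and $\kappa=\tau^*/\tau\ge1$. Steps 1 and 2 collect preliminary bounds. Step 3 divides the path into stages and charges each stage to the relevant variables selected during it or shortly afterwards.

**Step 1: the excess residual.** For sets with $|A\setminus S|\le m+1$, define

$$
e(A)=R(A)-\|\epsilon\|^2+\nu^2,\qquad B(A)=\|(I-\Pi_A)X\beta\|.
$$

With $q=\|\Pi_{A\cup S}\epsilon\|\le\nu$, orthogonal decomposition gives

$$
e(A)=\nu^2-q^2+\big\|(I-\Pi_A)X\beta+(\Pi_{A\cup S}-\Pi_A)\epsilon\big\|^2 .
$$

The noise term inside the norm has length at most $q$. Hence

$$
e(A)\ge0,\qquad B(A)-\nu\le\sqrt{e(A)}\le B(A)+\nu. \tag{5}
$$

If $|A|\le m$, then $B(A)\ge\sqrt\tau\,\|\beta_{S\setminus A}\|$. If also $A'\supseteq A\cap S$, then $B(A')\le\sqrt{\tau^*}\,\|\beta_{S\setminus A}\|\le\sqrt\kappa\,B(A)$. By (5), whenever $e(A')$ is defined,

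$$
\sqrt{e(A')}\le\sqrt\kappa\,\big(\sqrt{e(A)}+2\nu\big). \tag{6}
$$

**Step 2: a lower bound for the leader.** Let $t<m$ and $F\subseteq S$. The matrix $(I-\Pi_{A_t})X_{F\setminus A_t}$ has all singular values at least $\sqrt\tau$. Also $|X_j^Tz_t|\le g_t$ for every $j$. Therefore

$$
e(A_t)-e(A_t\cup F)\le\frac1\tau\sum_{j\in F}(X_j^Tz_t)^2\le\frac{|F|g_t^2}{\tau}. \tag{7}
$$

**Step 3: the stages.** Suppose that $E=e(A_m)>2\nu^2$. Since $e(A_t)$ is non-increasing, the intervals

$$
P_i=\{t<m:\ 2^iE\le e(A_t)<2^{i+1}E\},\qquad i\ge0,
$$

partition $\{0,\dots,m-1\}$. Let $t_i\le m$ be the first time at which $e(A_t)<2^{i+1}E$. Put $S_i=S\setminus A_{t_i}$ for $i\ge0$, and $S_i=\emptyset$ for $i<0$. Define

$$
d=\lceil\log_2(16\kappa)\rceil,\qquad F_i=S_i\setminus S_{i-d}.
$$

The sets $S_i$ increase with $i$. Each element of $S$ therefore lies in at most $d$ of the sets $F_i$, and $\sum_i|F_i|\le ds$.

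Let $t\in P_i$. Then $A_t\cup F_i\supseteq S\setminus S_{i-d}$. If $i<d$, this set contains $S$, and (5) gives $e(A_t\cup F_i)\le\nu^2\le2^{i-1}E$. If $i\ge d$, apply (6) with $A=A_{t_{i-d}}$. Since $2\nu\le\sqrt{2E}$, we obtain

$$
e(A_t\cup F_i)\le4\kappa\,2^{i-d+1}E\le2^{i-1}E .
$$

In both cases, (7) yields

$$
\tau\,2^{i-1}E\le|F_i|\max_j(X_j^Tz_t)^2\le|F_i|\,g_t^2\qquad(t\in P_i). \tag{8}
$$

So far, nothing has been assumed about how the path is chosen.

**Step 4: summation.** By (5), $\Psi(A_m)\ge2(\|\epsilon\|^2-\nu^2)$. Lemma 1 then gives

$$
\sum_{t\in P_i}w_tg_t^2\le\Psi(A_{t_i})-\Psi(A_m)\le2e(A_{t_i})\le2^{i+2}E .
$$

Together with (8), this gives $\sum_{t\in P_i}w_t\le8|F_i|/\tau$. Summing over $i$,

$$
\sum_{t<m}w_t\le\frac{8ds}{\tau}<\frac{8s}{\tau}\log_2(32\kappa),
$$

which contradicts (3). Thus $e(A_m)\le2\nu^2$, and (5) gives $B(A_m)\le(1+\sqrt2)\nu$. Finally,

$$
\tau\|\hat\beta-\beta\|^2\le\|X(\hat\beta-\beta)\|^2=B(A_m)^2+\|\Pi_{A_m}\epsilon\|^2\le9\nu^2 .
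$$

The last assertion of the theorem follows from $w_t\ge\pi^2/2$. ∎

## Appendix B: Proof of Theorem 2

Let $h$ be the reciprocal of a large integer, chosen according to $\eta$. Constants in $O(\cdot)$ are absolute. After $h$, we choose a small $\zeta$ depending on $h$ and $\sigma$, and finally a large $K$ and a small $c$.

**Step 1: construction.** Put $r=4h^{-4}$, $u=h^5$ and $v=\sqrt{1-u^2}$, and take $c<u^2$. Choose $\rho$ with $v\rho<\pi<\rho$, and let $M=\lfloor h^6/\rho^2\rfloor$. For small $h$,

$$
M\ge\frac{h^6}{8\pi^2}\ge100(2r+2),\qquad M+2r+2\le\pi^{-2}. \tag{9}
$$

Take unit vectors $Q$, $W$, $V_1,\dots,V_r$, $U_1,\dots,U_r$ and $D_1,\dots,D_M$ such that, for all indices,

$$
W^TU_l=\frac h{\sqrt r},\qquad V_l^TU_{l'}=\frac hr,\qquad W^TD_i=\rho,\qquad U_l^TD_i=-\rho,
$$

and all other pairs are orthogonal. These four arrays have operator norms at most $h$, $h$, $h^3$ and $2h$. The prescribed Gram matrix is thus within $O(h)$ of the identity, so such vectors exist.

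One *block* of the design consists of the following columns.

- The *core* consists of $Q$ and the vectors $\tilde Y=uQ+vY$ for $Y\in\{W,V_1,\dots,V_r,U_1,\dots,U_r\}$.
- The *decoys* are $D_1,\dots,D_M$.

The coefficients are $2$ for $Q$, $1$ for $\tilde W$, $b$ for each $\tilde V_l$, and zero otherwise. To define $b$, put $q(x)=h+\sqrt r\,x$ and $x_M=M\rho^2\le h^6$, and solve

$$
(1-x_M)(1-rx_M)=q(x_M)\{q(x_M)+h\sqrt r\,b\}. \tag{10}
$$

Since $h\sqrt r=2/h$ and $q(x_M)=h+O(h^4)$, we have $b=1/2+O(h^2)$.

The design has

$$
L=\min\{\lfloor s_n/(r+2)\rfloor,\ \lceil3n/(4M)\rceil\}
$$

mutually orthogonal blocks. It also has a *spare pair* of irrelevant columns, which have correlation $\pi/2$ with each other and are orthogonal to all blocks. By (9), $M=o(n)$ and $p\le7n/8$ for large $n$, so the design fits in $\mathbb R^n$. Taking $K\ge2(r+2)$ ensures $L\ge2$. Since $u\sqrt r=O(h^3)$, we have $\|X^TX-I\|=O(h)$.

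**Step 2: proof of (a).** Two columns in the same core have correlation at least $u^2>\pi$. Every other correlation is below $\pi$ in absolute value. Hence $C_j$ is the rest of the core when $j$ is in a core, and is empty otherwise. Write $X_j^*=(I-\Pi_j)X_j$. We check the assumptions of Cho and Fryzlewicz in turn.

- (A5) requires $\|X_j^*\|^2$ to be bounded away from zero. Here it is $1-O(h)$.
- (A6) limits the decay of $\|(I-\Pi_j)X\beta\|^2/\|X\beta\|^2$. Here this ratio is at least $1-1/L\ge1/2$.
- Condition 1 bounds $|(\Pi_jX_j)^TX_k|$ for $k\in S\setminus(C_j\cup\{j\})$. Here it is zero, since either $C_j$ is empty or $k$ is in another block.
- Condition 2 requires $C_j\cap C_k=\emptyset$ when $j\in S$, $k\notin C_j\cup\{j\}$, and $k$ is relevant or a neighbour of a relevant variable. Such $j$ and $k$ lie in different cores.
- Condition 3 requires a weaker form of this, together with a lower bound on $|X_j^{*T}X\beta|$ for $j\in S$. Here $X_j^{*T}X\beta=\beta_j\|X_j^*\|^2\ge1/4$.

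Assumptions (A1)–(A4) bound the growth of $s$, $\log p$, $\max_j|C_j|$ and $1/\beta_{\min}$ by powers of $n$, and require bounded coefficients. In the setting of Corollary 1, the first has exponent $\delta$ and the other three exponents can be taken arbitrarily small, so these assumptions hold too.

The absolute off-diagonal row sums of $X_S^TX_S$ are at most $(r+1)u=O(h)$. For $j\notin S$,

$$
\|X_S^TX_j\|_1\le u+(r+1)u^2+h/\sqrt r+h=O(h).
$$

A Neumann series now gives

$$
\|(X_S^TX_S)^{-1}X_S^TX_j\|_1=O(h). \tag{11}
$$

**Step 3: the noise.** For each block, list the following vectors, normalised to unit length:

- an orthonormal basis of the span of the block, and the decoys;
- the residual of $\tilde W$ on $Q$, all the $\tilde U_l$ and all the decoys;
- for each $l$, the residual of $\tilde U_l$ on $Q$, $\tilde W$, all the $\tilde V_{l'}$ and all the decoys;
- for each $l$, the residual of $\tilde U_l$ on all other columns of the block.

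Add the spare pair. The list is deterministic and has at most $5n$ members. Take $K\ge2\sigma/\zeta$. By a Gaussian union bound, with probability tending to one, every listed vector has inner product at most $\zeta\pi$ with $\epsilon$ in absolute value. By (9), the projection of $\epsilon$ onto each block then has norm at most $\zeta$.

Since $n-p\ge n/8$, the component of $\epsilon$ orthogonal to all columns has squared norm at least $\sigma^2/16$ with probability tending to one. We work on the intersection of these events.

Fix a block and a time $t$. Let $R^\circ\ge\sigma^2/16$ be the squared norm of the component of $z_t$ orthogonal to that block. For $\zeta\le1$, the component inside the block has norm $O(\sqrt r)$. For $j$ in the block, $\Pi_j$ acts only on the latter component, and $\|Z_j^*\|=1-O(h)$. It follows from (2) that, under both rescalings,

$$
|\alpha_j|\le|c_j^*|\le\Gamma|\alpha_j|, \tag{12}
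$$

where $\Gamma$ depends only on $h$ and $\sigma$. We choose

$$
\zeta\le\min\{h,\ \sigma/4,\ 1/(4\sqrt r),\ 1/(2\Gamma)\}.
$$

**Step 4: proof of (b).** The contribution of one block to $X\beta$ is

$$
\{2+u(1+rb)\}Q+v\Big(W+b\sum_lV_l\Big).
$$

Up to $O(h)$, the values of $X_j^Ty$ are therefore $2$ for $Q$, $1$ for $\tilde W$, $1/2$ for each $\tilde V_l$, and $0$ for irrelevant columns. This proves the claim about marginal screening.

For FR we use the exact recovery argument of Tropp (2004); see also Soussen et al. (2013). Let $A\subsetneq S$, $z^0=(I-\Pi_A)X\beta$ and $\mu=\|X_S^Tz^0\|_\infty$. Then

$$
\mu\|\beta_{S\setminus A}\|_1\ge\|z^0\|^2\ge(1-O(h))\|\beta_{S\setminus A}\|^2,
$$

so $\mu\ge(1-O(h))\beta_{\min}\ge1/3$. As $z^0$ lies in the span of $X_S$, (11) gives $|X_j^Tz^0|=O(h)\mu$ for $j\notin S$. Rescaling changes these inner products by factors $1+O(h)$, and noise adds at most $\zeta$. The leader thus lies in $S\setminus A$, and (b) follows by induction.

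**Step 5: the first selection in a block.** Blocks stay orthogonal under projection. TCS therefore selects from a block only when the leader is in that block.

Suppose that the leader is in a block from which nothing has been selected. By Step 4 it is $Q$, and the candidates are the core columns. For each candidate, $C_j\cup\{j\}$ contains the whole core. Hence

$$
\alpha_j=\beta_j\|Z_j^*\|+O(\zeta)=\beta_j+O(h),
$$

and rescaling 1 selects $Q$. Under rescaling 2,

$$
c_j^{*2}=\|z_t\|^2\,\frac{\alpha_j^2}{\alpha_j^2+R_j},\qquad R_j=R(A_t\cup C_j\cup\{j\})\in[R^\circ,R^\circ+\zeta^2].
$$

The numbers $R_j$ differ by a factor of at most two, whereas $\alpha_Q^2>2\alpha_j^2$ for every other candidate. So $Q$ is again selected.

**Step 6: subsequent selections in a block.** Suppose that the leader is in a block whose selected columns are $Q$ and a set $J$ of fewer than $M$ decoys. We show that TCS selects another decoy.

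Put $x=|J|\rho^2$. Up to normalisation, the remaining projected columns are

$$
W'=W-\rho\sum_{i\in J}D_i,\qquad U_l'=U_l+\rho\sum_{i\in J}D_i,\qquad V_l,\qquad D_i\ \ (i\notin J).
$$

All have norm at most one. The only inner products between distinct ones which can be non-zero are

$$
W'^TU_l'=\frac h{\sqrt r}+x,\quad V_l^TU_{l'}'=\frac hr,\quad W'^TD_i=\rho,\quad U_l'^TD_i=-\rho,\quad U_l'^TU_{l'}'=-x.
$$

The first four exceed $\pi$ in absolute value. For any threshold in $[0,\pi]$, the neighbourhoods are therefore as follows.

| Column | Neighbours |
|---|---|
| $W'$ | all $U_l'$ and all remaining decoys |
| $D_i$ | $W'$ and all $U_l'$ |
| $U_l'$ | $W'$, all $V_{l'}$, all remaining decoys, and either all or none of the other $U_{l'}'$ |

Put $\bar V=r^{-1/2}\sum_lV_l$ and $\bar U=r^{-1/2}\sum_lU_l'$. The signal remaining in the block is

$$
f=v(W'+\sqrt r\,b\,\bar V).
$$

Up to $O(h)$, the value of $|Z_j^Tz_t|$ is $1$ for $W'$, $1/2$ for each $V_l$, and $0$ for the other columns of the block. So the leader is $W'$, and the candidates are $W'$, the $U_l'$ and the remaining decoys.

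The differences $U_l'-U_{l'}'$ are orthogonal to $W'$, $\bar U$, every $V_l$ and every decoy. When tilting $W'$ or a decoy, we may thus replace the set of all $U_l'$ by $\bar U$. We have $\bar V^TW'=0$ and $\bar V^T\bar U=h$, and the Gram matrix of $(W',\bar U)$ is

$$
G=\begin{pmatrix}1-x&q(x)\\ q(x)&1-rx\end{pmatrix}.
$$

*The leader.* Every decoy is either selected or a neighbour of $W'$. The tilted leader is therefore proportional to $W'-q(x)\bar U/(1-rx)$, evaluated with $J$ equal to the set of all decoys. The inner product of this vector with the signal is

$$
v\left[1-x_M-\frac{q(x_M)\{q(x_M)+h\sqrt r\,b\}}{1-rx_M}\right],
$$

which is zero by (10). Its normalisation is listed in Step 3, so $|\alpha_j|\le\zeta\pi$ for the leader.

*The columns $U_l'$.* Here $A_t\cup C_j$ contains every relevant column of the block, so the tilted vector is orthogonal to the signal. Both of its possible directions are listed in Step 3. Again $|\alpha_j|\le\zeta\pi$.

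*The decoys.* The tilted vector is $D_i^*=D_i-\theta_1W'-\theta_2\bar U$, where $G\theta=(\rho,-\sqrt r\rho)^T$. Solving, and using $G=I+O(h)$, gives

$$
\theta_2=-\frac{\rho(\sqrt r+h)}{\det G},\qquad\|D_i-D_i^*\|\le2\sqrt r\,\rho .
$$

Since $D_i^*\perp W'$ and $0<\det G\le1$,

$$
D_i^{*T}f=-v\sqrt r\,b\,h\,\theta_2\ge vbhr\rho\ge2\rho .
$$

The noise contributes at most $\zeta\pi+2\sqrt r\rho\zeta\le\rho$ in absolute value. As $\|D_i^*\|\le1$, every remaining decoy has $|\alpha_j|\ge\rho$.

By (12), each remaining decoy has $|c_j^*|\ge\rho$, while every other candidate has $|c_j^*|\le\Gamma\zeta\pi<\rho$. A decoy is selected, as claimed.

**Step 7: proof of (c).** By Steps 5 and 6, no relevant column of a block other than $Q$ is selected before all $M$ decoys of that block. In particular, no $A_t$ equals $S$.

At any time $t\le2LM/3$, at least $L/3$ blocks have unselected decoys. Hence

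$$
|S\setminus A_t|\ge(r+1)L/3\ge(r+2)L/4=|S|/4 .
$$

By (9) and the definition of $L$, we have $2LM/3\ge\min\{cs_n/\pi^2,n/2\}$ for small enough $c$.

**Step 8: proof of (d).** By the spherical cap bound (Ball, 1997), the sample correlation of two independent Gaussian $n$-vectors is at least $\pi/2$ in absolute value with probability at most $2\exp\{-(n-1)\pi^2/8\}$. At most $n^3$ reference correlations are generated, even if they are redrawn at every step. For $K\ge8$, all are below $\pi/2$ with probability tending to one.

On this event, the spare pair has p-value zero while both its columns are unselected. It is then rejected, so the FDR threshold is at most $\pi/2$.

While some block has unselected decoys, that block contains a column with $|Z_j^Tz_t|\ge1/2$. The spare columns have $|Z_j^Tz_t|\le\zeta\pi$, so neither is the leader. They are orthogonal to all blocks, so neither is a candidate. By induction, the threshold stays below $\pi$ until all decoys have been selected, and Steps 5–7 apply. ∎

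## Appendix C: Proof of Theorem 3

We use two classical facts.

- Setting the entries below the diagonal of an $N\times N$ matrix to zero increases its operator norm by a factor of at most $C_0\log(2N)$, with $C_0$ absolute (Kwapień and Pełczyński, 1970).
- Every finite submatrix of $\big(1/(i-k+\tfrac12)\big)_{k,i\in\mathbb Z}$ has operator norm less than $4$. This is a form of Hilbert's inequality.

### C.1 Upper bound

Suppose that $S\not\subseteq A_m$, so that $E=R(A_m)>0$. Use the sets $P_i$ and $F_i$ of Appendix A, with $\nu=0$. Constants below depend only on $\tau$.

Let a non-empty stage $P_i$ have $N$ distinct leaders. Choose one leading time for each, say $u_1<\dots<u_N$. The vectors

$$
d_l=z_{u_l}-z_{u_{l+1}}\quad(l<N),\qquad d_N=z_{u_N}
$$

are orthogonal, and $z_{u_l}=\sum_{l'\ge l}d_{l'}$. Consider the matrix with $(l,l')$ entry $X_{k_{u_l}}^Td_{l'}/\|d_{l'}\|$, read as zero if $d_{l'}=0$. Its norm is at most $\tau^{-1/2}$. Applying its upper triangular part to the vector $(\|d_{l'}\|)_{l'}$ gives

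$$
\sum_{l=1}^N(X_{k_{u_l}}^Tz_{u_l})^2\le C\log^2(2N)\,\|z_{u_1}\|^2\le C\log^2(2N)\,2^{i+1}E .
$$

By the first inequality in (8), each summand is at least $\tau2^{i-1}E/|F_i|$. Thus $N\le C'|F_i|\log^2(2N)$. Since $|F_i|\le s$, this implies $N\le C''|F_i|\log^2(2s)$. Summing over the stages, the number of distinct leaders is $O(s\log^2(2s))$.

Whenever $k$ leads and is not selected, $\|(I-\Pi_{A_t})X_k\|^2$ is multiplied by at most $1-\pi^2$. This quantity starts at one, never increases, and stays at least $\tau$ while $k$ is unselected. So $k$ leads at most $1+\pi^{-2}\log(1/\tau)$ times. Hence $m=O(s\log^2(2s)/\pi^2)$, which is a contradiction if the constant in (a) is large enough.

### C.2 Lower bound

Fix a small $h>0$. For large $s$ and $\pi\le h$, put

$$
N=\lfloor h^4s\log^2s/4\rfloor\ge s,\qquad M=\lfloor h^2/\pi^2\rfloor,\qquad a=h\sqrt{s/(2N)} .
$$

The columns are unit vectors $V_l$ ($l\le s$), $\Phi_i$ ($i\le2N$), $H_k$ ($k\le N$) and $D_{k,j}$ ($k\le N$, $j\le M$). Their non-zero correlations are

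$$
\Phi_i^TV_l=\frac as,\qquad H_k^T\Phi_i=\frac h{i-k+\frac12},\qquad H_k^TV_l=\frac as\sum_{i=1}^{2N}H_k^T\Phi_i,\qquad H_k^TD_{k,j}=\pi .
$$

The third array is the product of the second and the first. The four arrays have norms at most $h$, $4h$, $4h^2$ and $h$. For small $h$, the design therefore exists with $n=p$ and satisfies $\|X^TX-I\|\le\eta$. Let $y=\sum_lV_l$.

The path has $N$ rounds. Round $k$ selects $D_{k,1},\dots,D_{k,M}$ and then $\Phi_k$. The selected columns are orthonormal, and the $D_{k,j}$ are orthogonal to $y$. Before each selection in round $k$, the residual is thus $z=y-a\sum_{i<k}\Phi_i$. It follows that

$$
H_{k'}^Tz=ah\sum_{i=k}^{2N}\frac1{i-k'+\frac12}=ah\sum_{i=|k-k'|}^{2N-k'}\frac1{i+\frac12}.
$$

For $k'>k$, the second equality comes from cancelling terms of opposite sign. This expression is positive and is largest at $k'=k$, where it is at least $ah\log N$.

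For large $s$ we have $ah\log N\ge\sqrt2$ and $h\log N>1$. On the other hand, $|V_l^Tz|\le1$, $|\Phi_i^Tz|\le a$ and $D_{k',j}^Tz=0$. So $H_k$ is the unscaled leader throughout round $k$.

Each column selected in that round is orthogonal to all earlier selections, and has inner product $\pi$ or $2h$ with $H_k$. After projection and rescaling, its correlation with $H_k$ is at least $\pi$. We have therefore constructed an unscaled $\pi$-proxy path with $N(M+1)\ge cs\log^2s/\pi^2$ irrelevant selections and no relevant one. ∎

## Appendix D: Proof of Theorem 4

For $|D|\le m_0+1$, the variable $n\|\Pi_{D\cup S}\epsilon\|^2/\sigma^2$ is chi-squared with at most $3m_0$ degrees of freedom, since $s\le m_0$. There are at most $(p+1)^{m_0+1}$ such sets. The bound $\mathbb P(\chi_k^2>x)\le2^{k/2}e^{-x/4}$ and the law of large numbers show that, with probability tending to one,

$$
\nu_{m_0}^2\le C\sigma^2m_0\log(np)/n,\qquad\|\epsilon\|^2\le2\sigma^2 .
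$$

We work on this event, which does not depend on the path.

The bounds (4) hold at time $m_0$. For $m_0<p$ this follows from (B1) and Theorem 1. For $m_0=p$ it is immediate, because all variables have been selected. By (B2), $\|\hat\beta-\beta\|=o(\beta_{\min})$, which proves (a). Under the condition in (c), $\|\hat\beta-\beta\|=o(\lambda_n)$, which proves (c).

For (b), consider any $t$ with $S\not\subseteq A_t$. By (a), $t<m_0$, so $B(A_t)\ge\sqrt\tau\beta_{\min}$, whereas $B(A_{m_0})=0$. For large $n$, (5) gives

$$
R(A_t)-R(A_{m_0})\ge(\sqrt\tau\beta_{\min}-\nu_{m_0})^2-\nu_{m_0}^2\ge\tau\beta_{\min}^2/2 .
$$

Since $R(A_{m_0})\le\|\epsilon\|^2\le2\sigma^2$,

$$
\mathrm{BIC}(A_t)-\mathrm{BIC}(A_{m_0})\ge\log\Big(1+\frac{\tau\beta_{\min}^2}{4\sigma^2}\Big)-\frac{2m_0\log(np)}n .
$$

By (B2), the right-hand side is positive for large $n$. No set on the path which omits a relevant variable can therefore minimise BIC. ∎

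## References

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1–58. Cambridge University Press.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc. B*, 57, 289–300.

Bühlmann, P., Kalisch, M. and Maathuis, M. H. (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. *Biometrika*, 97, 261–278.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 95, 759–771.

Cho, H. and Fryzlewicz, P. (2012). High dimensional variable selection via tilting. *J. R. Statist. Soc. B*, 74, 593–622. arXiv:1611.08640.

Cohen, A., Dahmen, W. and DeVore, R. (2017). Orthogonal matching pursuit under the restricted isometry property. *Constr. Approx.*, 45, 113–127.

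Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *Proc. 28th International Conference on Machine Learning*.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Statist. Soc. B*, 70, 849–911.

He, K., Kang, J., Hong, H. G., Zhu, J., Li, Y., Lin, H., Xu, H. and Li, Y. (2019). Covariance-insured screening. *Comput. Statist. Data Anal.*, 132, 100–114.

Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statist. Sinica*, 21, 1473–1513.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34, 43–68.

Sanyal, N. and Prempeh, P. N. (2026). Structured screen-and-select for ultra-high-dimensional variable selection. arXiv:2609.24945.

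Soussen, C., Gribonval, R., Idier, J. and Herzet, C. (2013). Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares. *IEEE Trans. Inform. Theory*, 59, 3158–3174.

Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 50, 2231–2242.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.*, 104, 1512–1524.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 57, 6215–6221.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.*, 7, 2541–2563.
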